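# Symmetric Iterative Proportional Fitting on Infinite Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric Iterative Proportional Fitting (SIPF) re-weights the edges of a graph in order to approach prescribed degrees $\mathbf f$. On a finite graph it succeeds exactly when the graph is a weak $\mathbf f$-expander. We ask on which infinite graphs this remains true. For bounded inputs there is a single obstruction: arbitrarily deep binary trees whose edges are subdivided a bounded number of times. The same obstruction decides on which families of finite graphs SIPF fits every vertex in a number of steps that is independent of the size. On Cayley graphs, the success of SIPF is equivalent to supramenability of the group. Under subexponential growth the degrees converge for every bounded input, feasible or not, and we bound the rate. On lattices of dimension at least two, the worst error after $k$ steps has exact order $\sqrt{(\log k)/k}$.

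## 1 INTRODUCTION

Iterative Proportional Fitting (IPF) alternately re-scales the rows and the columns of a non-negative matrix. For a symmetric matrix $W$ with degrees $\mathbf d=W\mathbf 1$ and a positive target $\mathbf f$, Kurras (2015) studies the symmetric variant
$$w^{(k+1)}_{ij}=w^{(k)}_{ij}\sqrt{\frac{f_i\,f_j}{d^{(k)}_i d^{(k)}_j}},\qquad W^{(0)}=W. \tag{1}$$
Knight et al. (2014) treat the case $\mathbf f=\mathbf 1$. Kurras proves that $\mathbf d^{(k)}\to\mathbf f$ if and only if the graph $\mathcal G(W)$ is a *weak $\mathbf f$-expander*, meaning that no vertex set has more $\mathbf f$-mass than its neighborhood. This is also the condition under which some re-weighting has degrees $\mathbf f$.

The update (1) is local, so it makes sense on an infinite graph. Weak expansion still characterizes feasibility there, but the convergence theorem can fail. Subdivide every edge of the 3-regular tree once, and take unit weights and $\mathbf f=\mathbf 1$. This tree has a perfect matching, so the target is feasible. Yet $W^{(k)}=W/\sqrt6$ for all $k\ge1$, and no vertex ever has the right degree.

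This raises our question: *on which graphs is weak expansion sufficient for SIPF?* It has a finite counterpart: on which families of graphs does a fixed number of steps fit every single vertex, however large the graph is?

Earlier analyses do not answer either version. The theory on general spaces assumes finite total mass (Rüschendorf, 1995). For IPF on graphs of bounded degree, Chakrabarty and Khanna (2018) give a size-independent bound on the *average* error. The sharp $O(1/k)$ rate of Wang (2026) has a constant that depends on the instance. The bound of He (2026) depends on the size, the scaling factors and a spectral gap. Infeasible finite inputs are treated by Baradat and Ventre (2022) and Hayashi et al. (2022). The closest work on infinite graphs that we know is by Hajek (1996), who shows that balanced loads are unique on lattices but need not be unique on trees.

In Section 3 we define *thin* graphs by excluding subdivided binary trees. In Section 4 we prove that thinness answers both versions of the question. Section 5 gives rates in terms of volume growth, with matching lower bounds. Section 6 contains applications to groups and to sparse transport.

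## 2 PRELIMINARIES

An *input* $(W,\mathbf f)$ consists of a symmetric non-negative matrix and a positive vector, both indexed by a finite or countable set $V$. The graph $\mathcal G(W)$ has an edge $ij$ whenever $w_{ij}>0$, and $\rho$ denotes its path metric. We write $N(S)$ for the set of vertices adjacent to $S$, and $f(S):=\sum_{i\in S}f_i$. All norms are supremum norms.

For $L\ge1$, the input is *$L$-bounded* if
$$w_{ij}\ge e^{-L},\qquad |\log f_i|\le L,\qquad |\log (f_i/d_i)|\le L$$
for all edges $ij$ and all vertices $i$. Every vertex then has at most $e^{3L}$ neighbors. An input is *bounded* if it is $L$-bounded for some $L$. The *residual* and the *error* of SIPF are
$$\xi_i^{(k)}:=\log\big(f_i/d_i^{(k)}\big),\qquad \mathrm{err}_k:=\|\xi^{(k)}\|.$$

**Weak expansion.** The *defect* $h$ of a bounded input is the least number $h\ge0$ such that
$$f(N(S))\ge e^{-2h}f(S)\quad\text{for all finite }S\subseteq V.$$
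The input is a *weak expander* if $h=0$. Any re-weighting of the edges satisfies $d(S)\le d(N(S))$, so its error is at least $h$. In particular $h\le \mathrm{err}_k$.

A *fit* is a non-negative re-weighting of the edges with degrees $\mathbf f$. If a fit exists, then $h=0$. Conversely, let $h=0$ and let $S$ be finite. Restrict the graph to $S\cup N(S)$ and add loops outside $S$. For a vertex set $U$ of this graph, the set $U_0:=U\setminus N(U)$ lies in $S$ and has no neighbor in $U$. Hence $f(N(U))\ge f(U\setminus U_0)+f(N(U_0))\ge f(U)$. A finite weak expander has a fit (Kurras, 2015, Proposition 5.1). An entrywise limit point of these fits as $S\uparrow V$ is a fit of the input.

**Factorized form.** For $v\in\ell^\infty(V)$ let $W[v]:=[w_{ij}e^{v_i+v_j}]$, with degrees $d[v]$ and residual $\xi[v]$. Then $\xi[v]=Tv-v$, where
$$(Tv)_i:=\log f_i-\log\sum\nolimits_j w_{ij}e^{v_j}.$$
The map $T$ is non-expansive on $\ell^\infty(V)$. We have $W^{(k)}=W[u^{(k)}]$ with $u^{(0)}=0$ and
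$$u^{(k+1)}=u^{(k)}+\tfrac12\xi^{(k)}=\tfrac12\big(u^{(k)}+Tu^{(k)}\big). \tag{2}$$
This averaged form is also used by Feydy et al. (2019).

For every non-expansive self-map $T$ of a normed space, the numbers $\|Tu^{(k)}-u^{(k)}\|$ along (2) decrease to $\inf_v\|Tv-v\|$ (Baillon et al., 1978; Borwein et al., 1992). In our notation this reads as follows.

**Lemma 2.1 (Limit of the error).** *For every bounded input, $\mathrm{err}_k$ is non-increasing and converges to $\inf\{\|\xi[v]\| : v\in\ell^\infty(V)\}$.*

The next lemma shows that no edge is scaled up by much, and that edges which are scaled down by much carry little mass.

**Lemma 2.2 (Edge factors).** *Let the input be $L$-bounded and let $\|\xi[v]\|\le L$. Put $z_{ij}:=v_i+v_j$ and $p_{ij}:=w_{ij}e^{z_{ij}}/d_i[v]$. Then $e^{-2L}\le d_i[v]\le e^{2L}$, and*
$$z_{ij}\le 3L\ \text{ on every edge},\qquad \sum\nolimits_j p_{ij}e^{-z_{ij}}\le e^{2L}\ \text{ at every vertex}.$$

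*Proof.* The first claim follows from $d_i[v]=f_ie^{-\xi_i[v]}$. The second follows from $e^{-L}e^{z_{ij}}\le d_i[v]$. The sum equals $d_i/d_i[v]=e^{\xi_i[v]-\xi_i^{(0)}}$. □

By Lemma 2.1, this applies to every $v=u^{(k)}$.

## 3 THIN GRAPHS

Let $B_m$ be the complete rooted binary tree of depth $m\le\infty$. An *$(r,m)$-tree* arises from $B_m$ by replacing each edge with a path of length between $1$ and $r$. It is *exact* if all these paths have length $r$.

A graph of bounded degree is **thin** if for every $r$ there is a finite $m$ such that no $(r,m)$-tree occurs as a subgraph.

Graphs whose balls grow uniformly subexponentially are thin, but thin graphs can also grow exponentially. For an example, replace the edges in generation $s$ of $B_\infty$ by paths of length $1+\nu(s)$, where $2^{\nu(s)}$ is the largest power of two dividing $s$. Then at least $2^s$ vertices lie within distance $2s$ of the root. An $(r,m)$-tree cannot traverse an unbranched path longer than $2r$, and these paths cut the example into pieces of bounded size. So the example is thin.

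Our first lemma shows that the paths in the definition need not be disjoint. Call $\pi:B_m\to G$ an *$r$-embedding* if it is injective and maps adjacent vertices to vertices at distance at most $r$.

**Lemma 3.1 (Embeddings).** *A graph $G$ of bounded degree fails to be thin if and only if, for some $r$, it admits $r$-embeddings of all finite $B_m$.*

*Proof.* An $(r,m)$-tree gives an $r$-embedding. For the converse, join the images of adjacent vertices by paths of length at most $r$. For each $t$, the union of the paths from the first $t$ generations has only finitely many possible labeled isomorphism types. König's lemma therefore gives a graph $H$ of bounded degree that is the union of such paths for an $r$-embedding of $B_\infty$, and whose finite subgraphs all occur in $G$.

Let $b(t)$ bound the size of the balls of radius $t$ in $H$. Choose $t$ with $2^t\ge2b(r)$, and put $R:=r(t+1)$. Let $S$ be a finite vertex set of $H$. At least $|S|/b(r)$ vertices of the embedded $B_\infty$ lie within distance $r$ of $S$. Their descendants $t$ generations later give at least $2|S|$ vertices within distance $R$ of $S$. At least $|S|$ of those lie outside $S$, hence within distance $R$ of $N(S)\setminus S$. So the Cheeger constant $\inf_S|N(S)\setminus S|/|S|$ of $H$ is at least $1/b(R)$.

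Every locally finite graph with positive Cheeger constant contains a tree with positive Cheeger constant (Benjamini and Schramm, 1997). Take such a tree in $H$, with constant $c$. Root it, and mark the vertices that have infinitely many descendants. Every marked vertex has a marked child.

Suppose that $\ell$ consecutive marked vertices on a descending path each have only one marked child. Together with their finite side branches they form a finite set with at most two outside neighbors, so $\ell\le2/c$. Hence the marked vertices contain an $(r',\infty)$-tree with $r'=\lfloor2/c\rfloor+1$. Its finite parts occur in $G$. □

Our second lemma shows that degree errors do not accumulate along these trees.

**Lemma 3.2 (Errors on trees).** *Assign numbers $x_e$ to the edges of an $(r,m)$-tree, with equal numbers on the two child edges of each branching vertex. If $|\sum_{e\ni i}x_e|\le\eta$ at every non-leaf $i$, then $|x_e|\le 2r\eta$ for all $e$.*

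*Proof.* The edges at the root satisfy $|x_e|\le\eta/2$. Suppose that the first edge of a subdividing path satisfies $|x_e|\le r\eta$. Then all its edges satisfy $|x_e|\le(2r-1)\eta$. The first edges of the next two paths again satisfy $|x_e|\le((2r-1)\eta+\eta)/2=r\eta$. □

## 4 CONVERGENCE

An input is *on $G$* if $\mathcal G(W)$ is a subgraph of $G$.

**Theorem 4.1 (Convergence of SIPF).** *For a countable graph $G$ of bounded degree, the following are equivalent.*

*(a) $G$ is thin.*

*(b) Every bounded weak expander on $G$ satisfies $\mathrm{err}_k\to0$.*

*(c) For all $L$ and $\epsilon>0$ there is a $k$ such that every finite $L$-bounded weak expander on $G$ satisfies $\mathrm{err}_k\le\epsilon$.*

*(d) For all $L$ and $\epsilon>0$ there is a $k$ such that every $L$-bounded input on $G$ satisfies $\mathrm{err}_k\le h+\epsilon$.*

By (d), SIPF on a thin graph approaches the least error that any re-weighting can have. To apply the theorem to a family of finite graphs, let $G$ be their disjoint union.

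### 4.1 Failure produces trees

**Lemma 4.2 (Extraction).** *If a bounded input satisfies $\lim_k\mathrm{err}_k>h$, then $\mathcal G(W)$ is not thin.*

The proof finds a scaling whose residual almost changes sign across the edges that carry its mass. A residual that exceeds $h$ then forces vertex sets to grow. Rudelson et al. (2016) also propagate scaling factors through growing sets. Turning growth into injections by Hall's theorem is standard in the theory of paradoxical decompositions (Deuber et al., 1995). The final construction of the tree follows Kellerhals et al. (2013, Proposition 3.4).

*Proof.* By Lemma 2.1 there is an $\epsilon>0$ with $\|\xi[v]\|\ge h+4\epsilon$ for all $v\in\ell^\infty(V)$. Choose $K\ge3L$ and an integer $s\ge1$ such that
$$1-e^{2L-K}\ge e^{-\epsilon/2},\qquad e^{s\epsilon/2}\ge 3e^{2L}.$$
We construct a $2s$-embedding of $B_m$ for every finite $m\ge1$. This suffices by Lemma 3.1. Fix $\mu>0$ with $2sm\mu K\le\epsilon$.

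*Step 1: a regularized scaling.* The contraction $v\mapsto Tv/(1+\mu)$ has a fixed point $v$. Its residual is $g:=\xi[v]=\mu v$. From $(1+\mu)\|v\|\le\|T0\|+\|v\|$ we get $\|g\|\le L$, so Lemma 2.2 applies. In this proof write $d:=d[v]$, so that $d_i=f_ie^{-g_i}$.

Call an edge *heavy* if $z_{ij}\ge-K$. By Markov's inequality, the heavy edges at $i$ carry at least $e^{-\epsilon/2}d_i$ of the weight in $W[v]$. Moreover,
$$g_i+g_j\le\mu K\ \text{ on all edges},\qquad g_i+g_j\ge-\mu K\ \text{ on heavy edges}. \tag{3}$$
Some vertex has $|g_i|>h+\frac72\epsilon$. Since $\mu K\le\epsilon/2$, either this vertex or any of its neighbors is a vertex $o$ with $g_o\le-h-3\epsilon$.

*Step 2: growth.* Let $N^*(S)$ be the set of vertices joined to $S$ by a heavy edge, and put $F(S):=N(N^*(S))$. By (3),
$$j\in F(\{i\})\quad\Longrightarrow\quad \rho(i,j)\le2\ \text{ and }\ g_j\le g_i+2\mu K. \tag{4}$$
Let $S$ be finite with $g\le-h-\epsilon$ on $S$. Then $g\ge h$ on $N^*(S)$, and hence
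$$f(F(S))\ge e^{-2h}f(N^*(S))\ge e^{-h}d(N^*(S))\ge e^{-h-\epsilon/2}d(S)\ge e^{\epsilon/2}f(S).$$
Put $Q:=\{i: g_i\le-h-2\epsilon\}$. For finite $S\subseteq Q$, (4) allows us to apply this inequality $s$ times. Since $e^{-L}\le f_i\le e^L$, we obtain
$$|F^s(S)|\ge3|S|. \tag{5}$$

*Step 3: the tree.* To each pair $(i,a)\in Q\times\{0,1\}$ assign the finite set $F^s(\{i\})\setminus\{o\}$. A non-empty finite collection of pairs with first coordinates $S$ has at most $2|S|$ members. By (5), the union of their sets has at least $3|S|-1\ge2|S|$ elements. Hall's theorem holds for arbitrary families of finite sets (Hall, 1948). It gives an injection $\phi$ with $\phi(i,a)\in F^s(\{i\})\setminus\{o\}$.

Identify $B_m$ with the binary words of length at most $m$, and set
$$\pi(\emptyset):=o,\qquad \pi(\sigma a):=\phi(\pi(\sigma),a).$$
By (4), each letter raises $g$ by at most $2s\mu K\le\epsilon/m$. So all values stay in $Q$, and $\pi$ is well defined. It is injective because $\phi$ is injective and avoids $o$. By (4) it is a $2s$-embedding. □

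### 4.2 Trees produce failure

**Lemma 4.3 (Stalling).** *Let $W$ be the adjacency matrix of an $(r,m)$-tree with $1\le m\le\infty$, and let $\epsilon:=1/(24r)$. There is a target $\mathbf f$ such that the input is $2$-bounded, has a fit with weights in $[\frac12,\frac32]$, and satisfies $|\xi_i^{(k)}|=\epsilon$ whenever no leaf lies within distance $k$ of $i$. For $m=\infty$ we have $W^{(k)}=W$ for all $k$.*

*Proof.* Let $\sigma_i=1$ at even distance from the root, and $\sigma_i=-1$ otherwise. At every non-leaf put $f_i:=d_ie^{\sigma_i\epsilon}$, so that $|f_i-d_i|\le6\epsilon$.

Going down from the root, choose numbers $x_e$, equal on sibling edges, with $\sum_{e\ni i}x_e=f_i-d_i$ at every non-leaf. Lemma 3.2 gives $|x_e|\le\frac12$. At a leaf with edge $e$ put $f_i:=1+x_e$. The weights $1+x_e$ form a fit, and the input is $2$-bounded.

A step of SIPF leaves an edge unchanged if its endpoints have opposite residuals. By induction on $k$, we get $\xi^{(k)}_i=\sigma_i\epsilon$ whenever all leaves have distance more than $k$ from $i$. □

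*Proof (of Theorem 4.1).* (a)⇒(d). Suppose that (d) fails for some $L$ and $\epsilon$. For each $k$ choose an $L$-bounded input on $G$ with $\mathrm{err}_k>h+\epsilon$. The defects lie in $[0,L]$, so infinitely many of them lie in one interval $[a,a+\epsilon/2]$.

Take the disjoint union of copies of these inputs. It is $L$-bounded and has defect at most $a+\epsilon/2$. Its graph is thin, because every tree in it lies in a single copy. Its error exceeds $a+\epsilon$ at infinitely many steps, which contradicts Lemma 4.2.

(d) implies both (b) and (c).

Finally, suppose that $G$ is not thin, so that for some $r$ it contains $(r,m)$-trees for all finite $m$. Lemma 4.3 refutes (c). An $(r,m+t)$-tree contains $2^t$ disjoint $(r,m)$-trees, so these trees can be chosen to avoid any finite set. Hence $G$ contains pairwise disjoint ones of unbounded depth. The union of their inputs refutes (b). □

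### 4.3 Oscillation

Theorem 4.1 concerns the degrees. Unlike in the finite case, their convergence does not imply convergence of the matrices. On graphs that are not thin, even the degrees can oscillate.

**Proposition 4.4 (Oscillation).**

*(i) There is a bounded weak expander on the path $\mathbb Z$ for which $w^{(k)}_{01}$ does not converge.*

*(ii) There is a bounded weak expander on $B_\infty$ for which the degree of the root does not converge.*

*Proof.* Let $W$ and $A$ be bounded weightings of a tree that differ on finitely many edges. Solving $v_i+v_j=\log(w_{ij}/a_{ij})$ outward from a root gives $W=A[v]$ with $v$ bounded. The iteration (2) is non-expansive, so the sequences $u^{(k)}$ belonging to $W$ and to $A$ stay within distance $2\|v\|$.

For (i) take $\mathbf f=\mathbf 1$. The fits are the matrices $A_p$ whose weights alternate between $p$ and $1-p$. Let $W$ agree with $A_p$ outside a finite set, where $0<p<1$. By the above and Theorem 4.1, every entrywise limit point of $W^{(k)}$ has the form $A_p[v']=A_{p'}$ with $v'$ bounded. Then $v'_{2t+2}-v'_{2t}$ is constant in $t$. It must vanish, which forces $p'=p$. So $W^{(k)}\to A_p$ entrywise. We use the two patterns $A_{1/3}$ and $A_{2/3}$.

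For (ii) take $\mathbf f$ from Lemma 4.3 with $r=1$. We use the fit and the adjacency matrix as the two patterns. If $W$ agrees with one of them outside a finite set, the average residual $2u_o^{(k)}/k$ at the root tends to $0$ or to $\epsilon$, respectively.

In both cases, the observed quantity at a given step depends on only finitely many input weights. Start with one pattern, and wait until the quantity is close to its limit. Freeze the weights in a ball that determines this value, and switch to the other pattern outside the ball. Repeating this with increasing steps and balls defines a bounded input on which the quantity oscillates. □

## 5 FITTING GRAPHS OF SUBEXPONENTIAL GROWTH

We measure the growth of $\mathcal G(W)$ by
$$\Gamma(\alpha):=\sup_{o\in V}\ \log\sum\nolimits_i e^{-\alpha\rho(o,i)},\qquad\alpha>0,$$
where the sum runs over the component of $o$. The graph has *subexponential growth* if $\Gamma(\alpha)<\infty$ for all $\alpha>0$. It is then thin, because an $(r,m)$-tree contributes at least $2^me^{-\alpha rm}$ to the sum.

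**Theorem 5.1 (Rate).** *Let an $L$-bounded input have subexponential growth. Then $\xi^{(k)}$ converges uniformly to a vector $\widehat\xi$ with $\|\widehat\xi\|=h$. This limit depends only on $\mathbf f$ and on the edge set of $W$. For all $k\ge1$ and $\alpha>0$,*
$$\|\xi^{(k)}-\widehat\xi\|\le C\,\delta,\qquad \delta:=\alpha+\frac{1+\Gamma(\alpha)}{\alpha k},$$
*where $C$ depends only on $L$.*

### 5.1 The upper bound

In this subsection $C$ denotes constants that depend only on $L$. We may assume $\alpha\le\frac12$, since all residuals have norm at most $L$. Fix a vertex $o$, restrict to its component, and put $\omega_i:=e^{-\alpha\rho(o,i)}$. Let
$$\bar\xi^{(k)}:=2u^{(k)}/k$$
be the average of the first $k$ residuals.

The proof needs two lemmas. The first shows that the last residual is close to this average. Comparing a velocity with an average velocity is an idea of Bénilan and Crandall (1981). The exponential weights come from heat kernel estimates (Davies, 1987).

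**Lemma 5.2 (Last versus average).** $\|\xi^{(k)}-\bar\xi^{(k)}\|\le C\delta$.

*Proof.* Put $\gamma_k:=2+\alpha k$ and $c_k:=(\gamma_k+1)/(\gamma_k-1)$. The numbers $c_k\in(1,3]$ decrease. By (2),
$$q^{(k)}:=\gamma_k\xi^{(k)}-2\alpha u^{(k)}=\gamma_{k+1}\xi^{(k)}-2\alpha u^{(k+1)}.$$
We claim that
$$\Phi_k:=\sum\nolimits_i\omega_i d_i^{(k)}\big(c_ke^{q_i^{(k)}}+e^{-q_i^{(k)}}\big)\quad\text{satisfies}\quad\Phi_{k+1}\le(1+C\alpha^2)\Phi_k. \tag{6}$$

Let unprimed symbols refer to step $k$ and primed symbols to step $k+1$, with $p_{ij}$ and $z_{ij}$ as in Lemma 2.2. Put
$$\gamma:=\gamma_{k+1},\qquad\theta:=\frac{\gamma+1}{2\gamma},\qquad v:=2\alpha u'.$$
Then $q=\gamma\xi-v$, $q'=\gamma\xi'-v$ and $c_{k+1}=\theta/(1-\theta)$.

The update (1) gives $e^{-\xi_i'}=\sum_jp_{ij}e^{(\xi_j-\xi_i)/2}$. Apply Jensen's inequality with the convex functions $t^{1-\gamma}$ and $t^{1+\gamma}$, and use $f_ip_{ij}=w^{(k)}_{ij}e^{\xi_i}$. This yields
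$$d_i'e^{\gamma\xi_i'}\le\sum\nolimits_jM_{ij},\qquad d_j'e^{-\gamma\xi_j'}\le\sum\nolimits_iM_{ij},$$
with the same matrix $M_{ij}:=w^{(k)}_{ij}e^{\theta\gamma\xi_i-(1-\theta)\gamma\xi_j}$ in both bounds. Consequently,
$$(1-\theta)\Phi_{k+1}\le\sum\nolimits_{i,j}M_{ij}\big(\theta\,\omega_ie^{-v_i}+(1-\theta)\,\omega_je^{v_j}\big). \tag{7}$$

A centered random variable $X$ with $|X|\le x$ satisfies $\mathbb Ee^X\le\cosh x$. Hence, for $a,b>0$,
$$\theta a+(1-\theta)b\le a^\theta b^{1-\theta}\cosh\log(a/b).$$
Take $a=\omega_ie^{-v_i}$ and $b=\omega_je^{v_j}$. On an edge we have $|\log(a/b)|\le\alpha Z_{ij}$, where $Z_{ij}:=1+2L+2|z_{ij}|$. The inequality of arithmetic and geometric means gives
$$M_{ij}a^\theta b^{1-\theta}=w^{(k)}_{ij}(\omega_ie^{q_i})^\theta(\omega_je^{-q_j})^{1-\theta}\le w^{(k)}_{ij}\big(\theta\omega_ie^{q_i}+(1-\theta)\omega_je^{-q_j}\big).$$
Insert both bounds into (7). Since $W^{(k)}$ and $Z$ are symmetric, we obtain
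$$\Phi_{k+1}\le\sum\nolimits_i\omega_id_i\big(c_{k+1}e^{q_i}+e^{-q_i}\big)\sum\nolimits_jp_{ij}\cosh(\alpha Z_{ij}).$$
For $\alpha\le\frac12$, the power series gives $\cosh(\alpha Z)\le1+4\alpha^2e^{Z/2}$. Lemma 2.2 gives $\sum_jp_{ij}e^{|z_{ij}|}\le e^{3L}+e^{2L}$. So the inner sum is at most $1+C\alpha^2$. Together with $c_{k+1}\le c_k$, this proves (6).

Now $\Phi_0\le Ce^{\Gamma(\alpha)}$ and $\Phi_k\ge e^{-2L}e^{|q_o^{(k)}|}$. Hence
$$|q_o^{(k)}|\le C\big(1+\Gamma(\alpha)+\alpha^2k\big)=C\alpha k\delta.$$
The claim follows from $q^{(k)}=2\xi^{(k)}+\alpha k(\xi^{(k)}-\bar\xi^{(k)})$, since $o$ was arbitrary. □

The second lemma compares two runs. It is a quantitative relative of the uniqueness of balanced loads (Hajek, 1996; see Christiansen et al., 2024, for an approximate version on finite graphs).

**Lemma 5.3 (Comparison).** *Let $(W,\mathbf f)$ and $(W',\mathbf f)$ be $L$-bounded with the same edges. Let $\xi$ be the residual of the first after $k$ steps, and $\xi'$ that of the second after $k'\ge k$ steps. Then $\|\xi-\xi'\|\le C\delta$.*

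*Proof.* Primes now refer to the second run. Put
$$y:=\bar\xi-\bar\xi',\qquad\tau:=(\xi-\xi')/2,\qquad\lambda:=\alpha k.$$
By Lemma 5.2 we can choose $\kappa=C\delta$ such that $\|y-2\tau\|\le\kappa$ and $\kappa\ge(1+10L)\delta$. In particular $\lambda\kappa\ge1$. We may assume $\kappa\le\frac12$, since otherwise the claim is trivial.

On edges we have $y_i+y_j=2z_{ij}/k-2z'_{ij}/k'$. Lemma 2.2 and Jensen's inequality give $\sum_jp_{ij}z_{ij}\ge-2L$. Since $z'_{ij}\le3L$, it follows that
$$\sum\nolimits_jp_{ij}(y_i+y_j)\ge-10L/k.$$
Use $d_j=\sum_id_ip_{ij}$, the bound $\omega_j\ge e^{-\alpha}\omega_i$ on edges, and Jensen's inequality again. This gives
$$\sum_j\omega_jd_je^{\lambda y_j}\ge e^{-\alpha}\sum_i\omega_id_ie^{-\lambda y_i}\sum_jp_{ij}e^{\lambda(y_i+y_j)}\ge e^{-\kappa}\sum_i\omega_id_ie^{-\lambda y_i}.$$
In the same way, $\sum_jp'_{ij}(y_i+y_j)\le10L/k$ gives
$$\sum\nolimits_j\omega_jd'_je^{-\lambda y_j}\ge e^{-\kappa}\sum\nolimits_i\omega_id'_ie^{\lambda y_i}.$$
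Add the two inequalities. With $\tanh\tau_i=(d_i'-d_i)/(d_i'+d_i)$ and $\tanh(\kappa/2)\le\kappa/2$, the result rearranges to
$$\sum\nolimits_i\omega_i(d_i+d_i')\cosh(\lambda y_i)\Big[\tanh(\lambda y_i)\tanh\tau_i-\frac\kappa2\Big]\le0. \tag{8}$$

The bracket is always at least $-\kappa$, because $y_i$ and $\tau_i$ can have opposite signs only if $|\tau_i|\le\kappa/2$. If $|y_i|\ge5\kappa$, then $\tau_i$ has the sign of $y_i$ and $|\tau_i|\ge2\kappa$. In that case the bracket is at least $\tanh(5)\tanh(2\kappa)-\kappa/2\ge\kappa$.

So either $|y_o|<5\kappa$, or (8) gives
$$\cosh(\lambda y_o)\le e^{4L+\Gamma(\alpha)}\cosh(5\lambda\kappa).$$
In both cases $|y_o|\le5\kappa+(4L+1+\Gamma(\alpha))/\lambda\le C\delta$. Finally, $|\xi_o-\xi'_o|\le|y_o|+\kappa$. □

*Proof (of Theorem 5.1).* Subexponential growth implies $\inf_\alpha\delta\to0$ as $k\to\infty$. Lemma 5.3 with $W'=W$ shows that $(\xi^{(k)})$ is a Cauchy sequence, and letting $k'\to\infty$ gives the bound. With $W'\ne W$, the lemma shows that the limit does not depend on the weights. Theorem 4.1 gives $\|\widehat\xi\|=h$. □

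### 5.2 The lower bound

The trees that obstruct convergence also determine its speed.

**Proposition 5.4 (Slow trees).** *There is an absolute constant $c>0$ with the following property. If $r\le2^m$, then the exact $(r,m)$-tree carries a $2$-bounded weak expander with $\mathrm{err}_k>1/(36r)$ for all $k<cmr^2$.*

*Proof.* Let $f_i$ be the number of neighbors of $i$, so that unit weights form a fit. Give the edges between levels $t$ and $t+1$ the input weight $2$ for even $t$, and $\frac12$ for odd $t$. By symmetry, $u^{(k)}$ takes a single value $u_t$ on level $t$.

Suppose that $\mathrm{err}_k\le1/(36r)$. Then $|d_i^{(k)}-f_i|\le1/(6r)$, and Lemma 3.2 shows that all weights of $W^{(k)}$ lie in $[\frac23,\frac43]$. Hence
$$(-1)^{t+1}(u_t+u_{t+1})\ge\log\tfrac43\qquad\text{for }0\le t<mr.$$
The sum over $t$ telescopes and gives $2\|u^{(k)}\|\ge mr\log\frac43$.

On the other hand, the tree has at most $2^{2m+1}$ vertices, so $\Gamma(\alpha)\le 3m$ for all $\alpha$. Theorem 5.1 with $\alpha=\sqrt{m/j}$ gives $\mathrm{err}_j\le C\sqrt{m/j}$ for $j\ge1$. By (2),
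$$2\|u^{(k)}\|\le\sum\nolimits_{j<k}\mathrm{err}_j\le C'\sqrt{mk}.$$
The two bounds together imply $k\ge cmr^2$. □

**Corollary 5.5 (Sharp rates).** *Fix $L\ge2$, and consider the supremum of $\mathrm{err}_k$ over the $L$-bounded weak expanders in each of the following classes.*

*(i) For inputs with vertices in $\mathbb Z^D$ and edges of length at most $R$, where $D\ge2$ and $R\ge1$, the supremum is $\Theta\big(\sqrt{(\log k)/k}\big)$.*

*(ii) For inputs whose spheres of radius $t$ have at most $6\cdot2^{t^\beta}$ vertices, where $0<\beta<1$, the supremum is $\Theta\big(k^{-(1-\beta)/(2-\beta)}\big)$.*

*Proof.* (i) Polynomial growth gives $\Gamma(\alpha)=O(\log(1/\alpha))$ for small $\alpha$. The upper bound follows with $\alpha=\sqrt{(\log k)/k}$.

For the lower bound we draw the exact $(r,m)$-tree with $r=2^m$ in $\mathbb Z^2$. In generation $s=1,\dots,m$, one child path takes $r$ steps up. The other takes $2^{m-s}$ steps right and its remaining steps up. Level $t$ then lies on the line $x+y=t$.

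At the start of generation $s$, the $x$-coordinates are distinct multiples of $2^{m-s+1}$. Hence no two vertices of a level collide during that generation. Now apply Proposition 5.4 with the least $m$ such that $cm4^m>k$. For this $m$, the number $1/r$ has order $\sqrt{(\log k)/k}$.

(ii) Here $\Gamma(\alpha)=O(\alpha^{-\beta/(1-\beta)})$, and we take $\alpha=k^{-(1-\beta)/(2-\beta)}$.

For the lower bound take $r$ large and $m=\lfloor r^{\beta/(1-\beta)}\rfloor$. The spheres of the exact $(r,m)$-tree have at most $6\cdot2^{\min(t/r,m)}$ vertices, and
$$\min(t/r,m)\le(t/r)^\beta m^{1-\beta}\le t^\beta.$$
Proposition 5.4 gives an error of order at least $1/r$ up to a time of order $r^{(2-\beta)/(1-\beta)}$. □

## 6 APPLICATIONS

**Supramenable groups.** A group is *supramenable* if each of its non-empty subsets has measure one under some invariant finitely additive measure (Rosenblatt, 1974). Kellerhals et al. (2013, Theorem 1.1) prove that this holds exactly when there is no injective Lipschitz map from the free group $\mathbb F_2$ into the group.

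**Corollary 6.1 (Cayley graphs).** *A finitely generated group is supramenable if and only if $\mathrm{err}_k\to0$ for every bounded weak expander on its Cayley graph. Otherwise there is such an input with $W^{(k)}=W$ for all $k$ and $d_i\ne f_i$ at each of its vertices.*

*Proof.* The tree $B_\infty$ and the Cayley graph of $\mathbb F_2$ admit injective Lipschitz maps into each other. By transitivity and König's lemma, $r$-embeddings of all finite $B_m$ into a Cayley graph give an $r$-embedding of $B_\infty$. So by Lemma 3.1 the Cayley graph is thin exactly when the group is supramenable, and Theorem 4.1 applies. If the graph is not thin, the same compactness argument gives an $(r,\infty)$-tree, to which we apply Lemma 4.3. □

Amenability is therefore not sufficient. SIPF can stall on the lamplighter group, which is amenable but contains a free subsemigroup on two generators.

**Sparse Earth Mover's Distance.** Kurras (2015) proposes to compare two images $\mathbf a,\mathbf b$ through a kernel $K$ that permits transport only between nearby pixels. This is the symmetric input
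$$W=\begin{pmatrix}0&K\\K^T&0\end{pmatrix},\qquad\mathbf f=(\mathbf a,\mathbf b).$$
Fix the transport radius, and let the intensities and the non-zero kernel entries be bounded above and below. By Theorem 5.1, $O(\epsilon^{-2}\log(1/\epsilon))$ steps of SIPF match *every* pixel of two compatible images to relative error $\epsilon$, at any resolution. For incompatible images, the same number of steps determines the defect $h$ up to $\epsilon$.

## 7 CONCLUSION

Weak expansion characterizes feasibility on infinite graphs, as it does on finite ones. It guarantees the success of SIPF on all bounded inputs exactly when the underlying graph is thin. Subdivided binary trees account both for failure and for the worst rates on lattices and under intermediate growth.

Two questions remain open. On thin graphs of exponential growth we prove that the error of an infeasible input converges, but not that each individual degree does. For band matrices, that is for $D=1$, we do not know whether the logarithm in the upper bound of Corollary 5.5(i) is necessary.
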